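\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsfonts,latexsym}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\hT}{{\mathit{TO}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cas}{\textsc{Cascade}}

\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\parskip 1ex

\title{The Optimal Backlog Exponent Near the Critical Rate\\ in Multi-hop Radio and Wireline Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much buffer space is needed to route adversarial traffic along prescribed paths when the injection rate is close to critical. The setting is a synchronous radio network of $n$ nodes, a transmission oracle of hearing latency~$h$, and injection rate $(1-\eps)/h$. For burstiness $2\le b\le n^{O(1)}$ and $n^{\omega(1)}\le 1/\eps\le 2^{n^{o(1)}}$, we prove that the smallest backlog that can be guaranteed over all networks and oracles is
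\[
\exp\Bigl((1+o(1))\sqrt{2\,\ln n\,\ln(1/\eps)}\Bigr).
\]
This is smaller than every fixed power of $1/\eps$. The upper bound is attained by a deterministic distributed protocol, which may hold packets back and works with both reactive and proactive hearing control. The lower bound holds in networks of degree at most four, even for centralized offline schedules.

In the same regime we determine, to first order in the exponents, the trade-off between backlog and packet delay. Both results also hold in classical wireline adversarial queueing with $n$ links. Finally, with one-bit control messages, a single radio protocol that knows neither $b$ nor $\eps$ attains the optimal backlog exponent and is stable at all rates up to and including~$1/h$.
\end{abstract}

\section{Introduction}

A store-and-forward network can trade bandwidth for memory. When traffic leaves much of the bandwidth unused, a missed opportunity to transmit is easy to make up for. When traffic uses almost all of it, nodes must keep packets in stock so that they rarely miss one. Stability says that some finite stock is enough, but it does not say how large the stock has to be.

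Chlebus, Cholvi and Kowalski~\cite{CCK} proposed a model of multi-hop radio networks in which this question can be separated from medium access. A \emph{transmission oracle} makes each link usable at least once in any $h$ consecutive rounds, a \emph{scheduler} chooses packets, and a \emph{hearing control} tells the scheduler about the links, either before or after a transmission. No rate above $1/h$ can be sustained for all such oracles, and their notion of universal stability asks for bounded queues at all rates up to $1/h$. We call $\eps=1-rh$ the \emph{slack} of an injection rate~$r$.

Their paper gives bounds on queues and delays for two particular schedulers. We ask for the best bounds that any protocol can guarantee when the slack is small. One might expect queues to grow as a power of $1/\eps$, as they do under random arrivals. For adversarial traffic the answer turns out to be much smaller, and we find its logarithm up to a factor $1+o(1)$.

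\paragraph{Related work.}
Adversarial queueing originates in the work of Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFKLL} on wireline networks. The latter paper gives a randomized protocol with bounds polynomial in the path length and in $1/\eps$. Andrews, Fern\'andez, Goel and Zhang~\cite{AFGZ} obtained a deterministic distributed protocol with delay $O(dn\eps^{-4}\log(n/\eps)+w)$, for $n$ links, paths of length at most $d$, and adversaries with window~$w$. Gamarnik~\cite{Gam} showed that Nearest-To-Source is stable even without slack, with a bound exponential in the path length. The earlier backlog bounds for general networks that we know of are all either at least linear in $1/\eps$ or exponential in the path length.

Ros\'en and Tsirkin~\cite{RT} proved that some traffic of rate~$1$ admits no schedule with bounded delay. Our lower bound on delay can be viewed as a quantitative counterpart of their result. Miller, Patt-Shamir and Rosenbaum~\cite{MPR} found nearly matching trade-offs between rate and buffer space on a line, using a hierarchical non-greedy protocol and a multi-scale adversary. They list general topologies as a challenge.

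In the radio model, Theorems~3 and~6 of the arXiv version of~\cite{CCK} state polynomial queue bounds for Longest-In-System that do not deteriorate as the slack vanishes. Our lower bound shows that no protocol has such bounds. The gap is in the last step of the proof of Lemma~5 of that version. We use the model of~\cite{CCK}, but none of its bounds.

Our protocol builds on several known ideas. Collecting a batch at each source and giving its packets staggered deadlines in the next frame is the scheme of~\cite{AAFKLL,AFGZ}. Ordering a batch by the Steinitz lemma comes from shop scheduling; see Sevast'janov~\cite{Sev}. Our rounding step uses the floating variables of Beck and Fiala~\cite{BF} and B\'ar\'any and Grinberg~\cite{BG}. Nested batches, in which one level passes work on to the next, were recently used by Ameen and Wang~\cite{AW} for single-hop switches with random arrivals, where queues of order $1/\eps$ are unavoidable.

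\paragraph{Our results.}
The \emph{backlog} is the largest number of packets in the network at one time. Write the slack as $\eps=n^{-s^2/2}$, so that $n^s=\exp\sqrt{2\ln n\ln(1/\eps)}$. For $4\le s\le n/14$ and burstiness $b\ge2$, we show that the optimal worst-case backlog $Q^*$ over networks of at most $n$ nodes satisfies
\[
\frac14\Bigl(\frac{n}{14s}\Bigr)^{s-4}\;<\;Q^*\;\le\;b\,(2n)^{s+8}
\]
(Theorem~\ref{thm:law}). This gives the formula in the abstract. It also shows, for polynomial $b\ge 2$, that a polynomial backlog can be guaranteed if and only if $\eps\ge n^{-O(1)}$.

The same methods determine how backlog trades against delay. Let $2\le b\le n^{O(1)}$ and $\omega(1)\le y\le x\le n^{o(1)}$. Then the threshold slack for guaranteeing both backlog $n^x$ and delay $hn^y/\eps$ is
\[
\eps=n^{-(1+o(1))(xy-y^2/2)}
\]
(Theorem~\ref{thm:tradeoff}). Both asymptotic formulas carry over to wireline networks (Theorem~\ref{thm:wire}).

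The upper bounds come from a deterministic protocol, \Cas. It needs a common numbering of rounds and knows $n$, $h$, $b$ and $\eps$. It needs no knowledge of the topology and no control messages other than those of the hearing control. It is not greedy, since a node may pause while it holds packets. With one-bit control messages, the knowledge of $b$ and $\eps$ can be dropped without changing the backlog exponent (Theorem~\ref{thm:universal}). We prove no delay bound for that version.

The constant $\sqrt2$ has the same origin in both bounds. With room for about $n^K$ packets, a protocol can work on about $K$ time scales, each of which uses capacity left idle by the faster ones. The cost of filling and emptying a path grows by a factor of about $n$ from one scale to the next. Hence the $j$th scale reduces the idle fraction by a factor of about $n^{K-j}$, and these factors multiply to about $n^{K^2/2}$.

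Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} analyzes \Cas. The two are compared in Section~\ref{sec:optimal}. Section~\ref{sec:unknown} treats unknown adversaries, and Section~\ref{sec:concl} concludes.

\section{Technical Preliminaries}
\label{sec:prelim}

We first recall the model of~\cite{CCK} and then define the measures of performance.

\subsection{Model}

A network is a connected simple graph with at most $n$ nodes. Time consists of rounds $0,1,2,\ldots$, and all nodes know the number of the current round. A packet is injected at its \emph{source} together with its \emph{itinerary}, which is a simple path of at least one and at most $d$ hops. One can always take $d=n$. A node \emph{forwards} a packet when it transmits the packet and the next node of the itinerary hears it. A node forwards at most one packet in a round, and a packet makes at most one hop in a round. Packets leave the network only at their destinations. A packet \emph{uses} a node $v$ if $v$ is on its itinerary and is not its destination. A source may write scheduling information into the header of a packet.

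A \emph{transmission oracle} determines in each round which nodes may transmit and which of their outgoing links are \emph{up}. A message is heard over the links that are up. The class $\hT_h$ consists of the oracles under which every directed link is up at least once in any $h$ consecutive rounds. With \emph{proactive} hearing control, a node learns which of its links are up before it selects a packet. With \emph{reactive} hearing control, it learns only afterwards whether the selected packet was heard. Short control messages take negligible time and may accompany packets. We use them only in Section~\ref{sec:unknown}.

\begin{definition}
An oracle in $\hT_h$ is \emph{periodic} if each node $v$ has an offset $o(v)\in\{0,\ldots,h-1\}$ such that $v$ may transmit exactly in the rounds congruent to $o(v)$ modulo $h$, and all its outgoing links are up in these rounds.
\end{definition}

Our upper bounds hold for every oracle in $\hT_h$, and our lower bound holds for every periodic oracle. For $h\ge17$, the networks of the lower bound have periodic oracles that cause no radio collisions; see Appendix~\ref{app:oracles}.

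\subsection{Backlog and delay}

An adversary $\cA(b,r)$ has a positive integer \emph{burstiness} $b$ and a \emph{rate} $r$. For each node $v$ and each interval $\tau$ of rounds, it injects during $\tau$ at most $r|\tau|+b$ packets whose itineraries contain~$v$. Throughout, $r=(1-\eps)/h$. We assume $0<\eps<1$, except that Section~\ref{sec:unknown} also allows $\eps=0$.

The \emph{backlog} of an execution is the supremum over time of the number of packets in the network. Its \emph{delay} is the supremum over packets of the number of rounds from injection to delivery. A protocol is \emph{universally stable} if its backlog is finite in every network, for every oracle in $\hT_h$ and every adversary with $r\le1/h$.

\begin{definition}
The \emph{optimal backlog} $Q^*=Q^*(n,h,b,\eps)$ is the least $Q$ such that some protocol has backlog at most $Q$ against $\cA(b,(1-\eps)/h)$, in all networks with at most $n$ nodes and for all oracles in~$\hT_h$.
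\end{definition}

Our bounds on $Q^*$ hold for either hearing control, and whether or not protocols are required to be distributed, deterministic or online.

\emph{Step} $t$ consists of the rounds $th,\ldots,th+h-1$. For each node $v$ and each interval $I$ of steps,
\begin{equation}
\label{eq:adm}
\text{at most $(1-\eps)|I|+b$ packets that use $v$ are injected during $I$.}
\end{equation}
In our protocols, a node selects at most one packet at the beginning of a step and offers only this packet during the step, until it is heard. Its link is up in some round of the step. So, under either hearing control, \emph{the selected packet is forwarded within the step}.

For integers $0\le k\le K$ we write
\[
S(K,k)=\sum_{j=1}^{k}(K-j+1)=kK-\frac{k(k-1)}2 .
\]

\section{A general lower bound}
\label{sec:lower}

Consider a chain of nodes that all packets visit in the same order. While these nodes are all busy, the number of packets between two consecutive ones stays constant. Suppose that some subnetwork must contain $X$ packets to work at full speed, and that the adversary routes packets through it between the first and second nodes of the chain, then between the second and third, and so on. Then every gap of the chain must hold $X$ packets at the same time. We iterate this multiplication and account for the time it takes.

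Fix integers $m\ge2$ and $1\le k\le K$.

\subsection{The network and the traffic}

We define graphs $H_0,\ldots,H_{k-1}$. Each has an \emph{entry}, an \emph{exit}, and a family of \emph{routes} from the entry to the exit.

The graph $H_0$ has four nodes: the entry, the exit, and two adjacent nodes $v'$ and $v''$, each of which is adjacent to the entry and to the exit. Given a periodic oracle, we name these two nodes so that $o(v')\ge o(v'')$. The only route of $H_0$ is entry, $v'$, $v''$, exit. A packet forwarded by $v'$ in some step is still at $v''$ at the end of that step.

The graph $H_j$ consists of $H_{j-1}$ and three new paths
\[
c_0,\ldots,c_{2m},\qquad u_1,\ldots,u_{2m},\qquad w_1,\ldots,w_{2m}.
\]
We add the edges $c_{g-1}u_g$ and $w_gc_g$ for $1\le g\le 2m$. We also join $u_{2m}$ to the entry of $H_{j-1}$, and the exit of $H_{j-1}$ to $w_1$. The entry of $H_j$ is $c_0$ and its exit is $c_{2m}$. For each route $\pi$ of $H_{j-1}$ and each $1\le g\le2m$, the graph $H_j$ has the route
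\[
g*\pi\;=\;c_0,\ldots,c_{g-1},\;u_g,\ldots,u_{2m},\;\pi,\;w_1,\ldots,w_g,\;c_g,\ldots,c_{2m}.
\]

The network $G_{m,k}$ consists of $H_{k-1}$ and three more nodes $\alpha$, $\beta$ and $z$. Both $\alpha$ and $\beta$ are adjacent to $z$ and to the entry and the exit of $H_{k-1}$. This network has $7+(k-1)(6m+1)\le7mk$ nodes and maximum degree at most four. A route $\pi$ of $H_{k-1}$ gives the \emph{odd} itinerary $\alpha,\pi,\beta,z$ and the \emph{even} itinerary $\beta,\pi,\alpha,z$.

Next we define sequences of routes. Let $\cB_0$ consist of the single route of $H_0$. For $1\le j\le k$, let $\cR_j$ be $\cB_{j-1}$ repeated $m^{K-j+1}$ times. For $1\le j<k$, let $\cB_j$ be the concatenation of $1*\cR_j,\ldots,2m*\cR_j$, where the operation is applied to each term. Thus $\cR_j$ is a sequence of routes of $H_{j-1}$, and
\begin{equation}
\label{eq:runlength}
|\cR_k|=(2m)^{k-1}m^{S(K,k)}.
\end{equation}
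A \emph{run of order $j$} is an interval of steps such that one packet is injected in each step, with an odd or even itinerary, and the restrictions of these itineraries to $H_{j-1}$ form the sequence~$\cR_j$.

\subsection{The bound}

\begin{lemma}
\label{lem:run}
Consider an execution in $G_{m,k}$ with a periodic oracle and backlog at most $Q=m^{K-1}/4$. Let $J$ be a run of order $j\le k$. Then, at the end of some step of $J$, at least $m^{j-1}/2$ of the packets injected during $J$ are at nodes of $H_{j-1}$.
\end{lemma}

\begin{proof}
Call the packets injected during $J$ \emph{fresh}. Say that a node \emph{misses} a step of $J$ if it forwards no fresh packet in that step. There are $|J|$ fresh packets, at most $Q$ of them remain at the end of $J$, and a node forwards at most one packet in a step. Hence a node used by all fresh packets misses at most $Q$ steps.

We use induction on $j$. If $j=1$, then $|J|=m^K>Q$. So $v'$ forwards a fresh packet in some step, and this packet is at $v''$ at the end of the step.

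Suppose that the claim holds for order $j$, and let $J$ have order $j+1$. The interval $J$ consists of $m^{K-j}$ blocks, one for each copy of $\cB_j$. The nodes $c_0,\ldots,c_{2m-1}$ of $H_j$ are used by all fresh packets, so together they have at most $2mQ=m^K/2$ misses. Choose a block in which they have at most $m^j/2$ misses.

Say that a packet is \emph{in gap $g$} if it has been forwarded by $c_{g-1}$ but not yet by $c_g$. Such a packet is at a node of $H_j$, and it is in no other gap. For each $g$, the chosen block contains a run of order $j$ that corresponds to $g*\cR_j$. A packet of that run is in gap $g$ while it is in $H_{j-1}$. By the inductive hypothesis, gap $g$ therefore contains at least $m^{j-1}/2$ fresh packets at the end of some step of the block.

Over one step, the number of fresh packets in gap $g$ drops by at most one, and it drops only if $c_{g-1}$ misses that step. So, at the end of the block, the $2m$ gaps together contain at least
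\[
2m\cdot\frac{m^{j-1}}2-\frac{m^j}2=\frac{m^j}2
\]
fresh packets.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $m\ge2$ and $1\le k\le K$ be integers with $(2m)^k\,m^{S(K,k)}\le1/\eps$. For each periodic oracle on $G_{m,k}$, there is an injection pattern of $\cA(2,(1-\eps)/h)$ such that every execution with this pattern has
\[
\text{backlog greater than } \frac{m^{K-1}}4
\qquad\text{or}\qquad
\text{delay at least } \Bigl(\frac{m^{k-1}}2-2\Bigr)h\Bigl\lfloor\frac1\eps\Bigr\rfloor .
\]
If $k=K$, then the first alternative holds.
\end{theorem}

\begin{proof}
Let $T=\lfloor1/\eps\rfloor$. By~\eqref{eq:runlength}, we have $|\cR_k|\le T-1$. Divide time into \emph{sessions} of $T$ steps. The adversary injects one packet in the first round of every step, except for the last step of each session. In each session, the first $|\cR_k|$ packets follow the routes of $\cR_k$, and the others follow arbitrary routes of $H_{k-1}$. A \emph{phase} consists of $E=\max\{1,\lceil m^{k-1}/2\rceil-1\}$ sessions. Phases are numbered from~$1$. Odd phases use odd itineraries and even phases use even ones.

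An interval $\tau$ of rounds contains the first rounds of $\ell\le|\tau|/h+1$ steps. The number of packets injected in it is at most
\[
\ell-\lfloor\ell/T\rfloor\le(1-\eps)\ell+1\le r|\tau|+2,
\]
so the pattern is admissible.

Suppose that the backlog is at most $m^{K-1}/4$. If $k=K$, this already contradicts Lemma~\ref{lem:run}. It remains to prove the bound on delay, which is trivial if $m^{k-1}\le4$. So let $m^{k-1}>4$. Then $2E<m^{k-1}$ and $E-1\ge m^{k-1}/2-2$. Suppose, for a contradiction, that the delay is at most $(E-1)hT$. Then, during the last session of a phase, all packets in the network belong to that phase.

Let $D(t)$ be the number of packets forwarded by $\alpha$ up to the end of step $t$, minus the corresponding number for $\beta$. An odd packet contributes $1$ to $D(t)$ if it has been forwarded by $\alpha$ but not by $\beta$. An even packet contributes $-1$ if it has been forwarded by $\beta$ but not by $\alpha$. All other packets contribute~$0$. By Lemma~\ref{lem:run}, the last session of phase $i$ contains a step $t_i$ with
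\[
D(t_i)\ge m^{k-1}/2\ \text{ if $i$ is odd},\qquad D(t_i)\le-m^{k-1}/2\ \text{ if $i$ is even}.
\]
Since $\beta$ forwards at most one packet in a step, $\alpha$ forwards nothing in at least $m^{k-1}$ of the steps in $(t_{2i-1},t_{2i}]$. Thus $\alpha$ forwards at most $2NET-Nm^{k-1}$ packets in the first $2N$ phases. The adversary injects $2NE(T-1)$ packets in these phases, and they all use $\alpha$. So at least $N(m^{k-1}-2E)$ packets remain. This is unbounded in $N$, a contradiction.
\end{proof}

The pattern does not depend on the protocol, and the conclusion concerns every execution. The theorem therefore applies to randomized, centralized and offline protocols, with either hearing control.

\section{Results by using nested batches}
\label{sec:upper}

A protocol that routes one batch per frame leaves some capacity idle while paths fill and empty. \Cas\ treats this capacity as a slower network, diverts a matching fraction of the traffic to it, and repeats the construction. Each source splits its traffic on its own. For this to work, the error of the split at every node must stay bounded over arbitrarily long intervals.

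\subsection{Parameters}

Let $q=2d$, and let $1\le k\le K$ be integers with $q^{S(K,k)}\ge1/\eps$. The bounds that we prove increase with $k$, so we may assume that $k$ is the least integer with this property for the given~$K$. Then there are integers $e_1,\ldots,e_k$ such that
\[
1\le e_j\le K-j+1\qquad\text{and}\qquad e_1+\cdots+e_k=\lceil\log_q(1/\eps)\rceil .
\]
Indeed, take $e_j=K-j+1$ for $j<k$, and let $e_k$ be the remainder. Put
\[
P=b+n^2(k^2+3d^2),\qquad L_1=P,\qquad\sigma_0=1,
\]
and define, for $1\le j\le k$,
\[
F_j=q^{e_j+1},\quad L_{j+1}=F_jL_j,\quad\sigma_j=q^{-e_j}\sigma_{j-1},\quad
\lambda_j=\sigma_{j-1}-\sigma_j,\quad\theta_j=\frac{\lambda_j}{1-\sigma_k}.
\]
Level $j$ will carry a fraction $\theta_j$ of the traffic, and $\sigma_j$ is the fraction of capacity left by levels $1,\ldots,j$. We have $\sum_j\theta_j=1$ and $\eps/q<\sigma_k\le\eps$, so $(1-\eps)\theta_j\le\lambda_j$. The definitions also give
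\begin{equation}
\label{eq:ident}
\sigma_{j-1}L_j=Pq^{j-1},\qquad
\lambda_jF_j=\sigma_{j-1}(F_j-q),\qquad
\lambda_jL_{j+1}\le Pq^{j+e_j}\le Pq^{K+1}.
\end{equation}
Starting from step $0$, time is divided into \emph{$j$-slots} of $L_j$ steps and into \emph{$j$-frames} of $L_{j+1}$ steps. The slots of each $j$-frame are numbered $0,\ldots,F_j-1$. For $i<j$, every $j$-slot is a union of $i$-frames.

\subsection{Assigning levels}

Each source keeps a \emph{pool} of packets that have no level yet. A packet $p$ in the pool has a probability vector $\xi_p=(\xi_{p,1},\ldots,\xi_{p,k})$. At the end of each step, the source does the following.

\begin{enumerate}
\item It adds to the pool the packets injected at this source during the step, each with the vector $(\theta_1,\ldots,\theta_k)$.
\item It replaces the family $(\xi_p)$ by a vertex of the polytope of all families $(\xi'_p)$ of probability vectors that satisfy
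\[
\sum_{p\text{ uses }v}\xi'_{p,j}=\sum_{p\text{ uses }v}\xi_{p,j}\qquad\text{for all nodes $v$ and all $1\le j\le k$},
\]
where $p$ ranges over the pool.
\item Each packet with $\xi_{p,j}=1$ for some $j$ leaves the pool and receives level $j$.
\item If the step is the last one of a $k$-frame, all remaining packets leave the pool and receive level~$k$.
\end{enumerate}

\begin{lemma}
\label{lem:levels}
After these operations a pool contains at most $nk$ packets. Moreover, let $v$ be a node and $I$ an interval of steps. If $j<k$, or if $j=k$ and $I$ is a $k$-frame, then at most
\[
\lambda_j|I|+\theta_jb+n^2k
\]
packets that use $v$ receive level $j$ during $I$, over all sources.
\end{lemma}

\begin{proof}
For a pool of $N$ packets, the polytope is nonempty and is defined by nonnegativity and at most $N+nk$ equations. So a vertex has at most $N+nk$ positive coordinates. Every packet has at least one of them, and hence at most $nk$ packets have more than one. All other packets leave in operation~3.

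Fix a source, and let $\mu$ be the sum of $\xi_{p,j}$ over the packets in its pool that use $v$. This sum is nonnegative. It increases only in operation~1, by $\theta_j$ for each new packet that uses $v$. It decreases by one whenever such a packet receives level $j$ in operation~3. If $j<k$, then $\mu\le nk$ when $I$ begins, and operation~4 gives level $j$ to no packet. If $j=k$ and $I$ is a $k$-frame, then $\mu=0$ when $I$ begins, and operation~4 is applied once, to at most $nk$ packets.

In both cases, the count at this source is at most $nk$ plus $\theta_j$ times the number of packets that use $v$ and are injected there during $I$. Summing over the sources and applying~\eqref{eq:adm} gives at most $\theta_j((1-\eps)|I|+b)+n^2k$.
\end{proof}

\subsection{Assigning release times}

We use the Steinitz lemma in the form proved by Grinberg and Sevast'yanov~\cite{GS}: \emph{for any norm on $\mathbb R^D$, a finite family of vectors of norm at most one with sum zero can be ordered so that all partial sums have norm at most $D$.}

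\begin{lemma}
\label{lem:groups}
Let a finite set of packets be given, and let $N_{v,i}$ be the number of them whose $i$th hop starts at node $v$. For any integer $\Gamma\ge1$, the set can be partitioned into possibly empty groups $0,\ldots,\Gamma-1$ with the following property. For all $v$, $i$ and $c$, any $c$ consecutive groups contain at most $(c/\Gamma)N_{v,i}+3nd$ packets whose $i$th hop starts at~$v$.
\end{lemma}

\begin{proof}
Let there be $N\ge1$ packets. Represent a packet by the vector in $\{0,1\}^{nd}$ whose coordinate $(v,i)$ indicates that its $i$th hop starts at $v$. Subtract the mean vector and apply the Steinitz lemma with the maximum norm. In the resulting order, any $\ell$ consecutive packets include at most $\ell N_{v,i}/N+2nd$ whose $i$th hop starts at $v$. Let group $g$ consist of the positions in $(\lfloor gN/\Gamma\rfloor,\lfloor(g+1)N/\Gamma\rfloor]$. Then $c$ consecutive groups have at most $cN/\Gamma+1$ packets, and the count is at most $(c/\Gamma)N_{v,i}+1+2nd$.
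\end{proof}

At the end of each $j$-frame, each source applies Lemma~\ref{lem:groups}, with $\Gamma=F_j-q$, to the packets to which it gave level $j$ during that frame. These packets are routed in the next $j$-frame. The $i$th hop of a packet of group $g$ is \emph{released} at the beginning of slot $g+2i-2$ of that frame, and it is \emph{due} at the end of slot $g+2i-1$. The source writes the level and the first release time into the header.

Each hop other than the first is released exactly when the preceding hop is due. Since $g+2i-1\le F_j-2$, each hop is due within the frame in which it is released.

\subsection{Forwarding}

At the beginning of each step, a node considers the packets in its queue whose next hop has been released. It selects one of the smallest level and, among these, one whose hop was released earliest. Remaining ties are resolved arbitrarily. If there is no such packet, the node pauses. This completes the description of \Cas.

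\begin{lemma}
\label{lem:deadline}
Every hop is made by the time it is due.
\end{lemma}

\begin{proof}
Suppose not, and choose a late hop with the earliest due time $t^*$. Let it start at node $v$, have level $j$, and be released in slot $s$ of a $j$-frame $\Phi$. Thus $t^*$ is the end of slot $s+1$. Every hop due before $t^*$ is made on time. Consequently, when a hop is released before $t^*$, its packet is already at the node where the hop starts.

Call a slot of $\Phi$ \emph{clean} if, when it begins, $v$ has made all its hops of level $j$ released in earlier slots of $\Phi$. Slot $0$ is clean. Let $s_0$ be the last clean slot with $s_0\le s$, and put $c=s-s_0+1$. Let $J$ be the union of the slots $s_0,\ldots,s+1$, so that $|J|=(c+1)L_j$.

At the beginning of each step of $J$, node $v$ has a waiting hop of level $j$ that was released in one of the slots $s_0,\ldots,s$. In slots $s$ and $s+1$ this is the late hop. In an earlier slot of $J$, such a hop exists because the next slot is not clean. So $v$ makes a hop in every step of $J$. By the selection rule, each of these hops has level below $j$, or has level $j$ and was released no later than the beginning of slot~$s$. We bound the number of hops of each kind.

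Consider a level $i<j$. The interval $J$ is a union of $i$-frames, and all hops of earlier $i$-frames were made before $J$. So a packet of level $i$ that is forwarded during $J$ received its level during the interval obtained by shifting $J$ back by $L_{i+1}$ steps. A packet is forwarded by $v$ at most once. By Lemma~\ref{lem:levels}, the number of these hops is at most
\begin{equation}
\label{eq:low}
\lambda_i(c+1)L_j+\theta_ib+n^2k .
\end{equation}

Now consider level $j$. All hops of earlier $j$-frames were made before $\Phi$, and slot $s_0$ is clean. So the hops in question were released in the slots $s_0,\ldots,s$. For a fixed source and a fixed position of the hop on the itinerary, the hops released in these slots come from at most $c'=\min\{c,F_j-q\}$ consecutive groups. Apply Lemma~\ref{lem:groups} to each of the at most $nd$ pairs of a source and a position. Then apply Lemma~\ref{lem:levels} to the frame preceding $\Phi$. The number of all hops of level $j$ at $v$ released in these slots is at most
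\begin{equation}
\label{eq:own}
\frac{c'}{F_j-q}\bigl(\lambda_jF_jL_j+\theta_jb+n^2k\bigr)+3n^2d^2
\;\le\;\sigma_{j-1}cL_j+\theta_jb+n^2k+3n^2d^2,
\end{equation}
where we used~\eqref{eq:ident}.

We have $\sum_{i<j}\lambda_i=1-\sigma_{j-1}$. Hence the sum of~\eqref{eq:own} and of~\eqref{eq:low} over all $i<j$ is at most
\[
(1-\sigma_{j-1})(c+1)L_j+\sigma_{j-1}cL_j+P\;=\;|J|-\sigma_{j-1}L_j+P\;\le\;|J| .
\]
But this sum counts both the $|J|$ hops that $v$ makes during $J$ and the late hop, which it does not make during $J$. This is a contradiction.
\end{proof}

\begin{theorem}
\label{thm:upper}
Let $1\le k\le K$ be integers with $(2d)^{S(K,k)}\ge1/\eps$, and let $P=b+n^2(k^2+3d^2)$. Run \Cas\ against $\cA(b,(1-\eps)/h)$ in a network with at most $n$ nodes and itineraries of at most $d$ hops, with any oracle in $\hT_h$ and either hearing control. Then every queue has size at most $3kP(2d)^{K+1}$, and the delay is at most $2hP(2d)^{k+1}/\eps$.
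\end{theorem}

\begin{proof}
Consider the packets at a node $v$ at some moment. They all use $v$. At most $b+1$ of them were injected in the current step, and at most $nk$ are in the pool. By Lemma~\ref{lem:deadline}, each of the others received its level $j$ in the current or the preceding $j$-frame. By Lemma~\ref{lem:levels} and~\eqref{eq:ident}, the size of the queue is at most
\[
b+1+nk+2\sum_{j=1}^k\bigl(Pq^{K+1}+\theta_jb+n^2k\bigr)\le2kPq^{K+1}+3P\le3kPq^{K+1}.
\]
A packet receives its level by the end of the $k$-frame in which it is injected. So it is delivered by the end of the next $k$-frame. The delay is therefore at most $2hL_{k+1}=2hPq^k/\sigma_k\le2hPq^{k+1}/\eps$.
\end{proof}

\begin{corollary}
\label{cor:upper}
Let $K=k$ be the least positive integer with $(2d)^{k(k+1)/2}\ge1/\eps$. Then $k<1+\sqrt{2\log_{2d}(1/\eps)}$. Under the assumptions of Theorem~\ref{thm:upper}, every queue has size at most
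\[
B=3kP(2d)^{k+1}\le12\,kd^2P\,\exp\sqrt{2\ln(2d)\ln(1/\eps)},
\]
and the delay is at most $hB/\eps$.
\end{corollary}

\begin{proof}
By minimality, $(k-1)^2\le k(k-1)<2\log_{2d}(1/\eps)$. Substitute this into Theorem~\ref{thm:upper}.
\end{proof}

\section{Results on the optimal backlog and delay}
\label{sec:optimal}

Theorems~\ref{thm:lower} and~\ref{thm:upper} are governed by the same quantity $S(K,k)$. Their bases are $m$ and $2d$, and both can be $n^{1\pm o(1)}$.

\subsection{Radio networks}

\begin{theorem}
\label{thm:law}
Let $h\ge1$, $b\ge2$ and $\eps=n^{-s^2/2}$, where $s$ is a real number with $4\le s\le n/14$. Then
\[
\frac14\Bigl(\frac n{14s}\Bigr)^{s-4}<Q^*(n,h,b,\eps)\le b\,(2n)^{s+8}.
\]
In particular, if $n\to\infty$, $2\le b\le n^{O(1)}$ and $n^{\omega(1)}\le1/\eps\le2^{n^{o(1)}}$, then
\[
\ln Q^*=(1+o(1))\sqrt{2\ln n\,\ln(1/\eps)} .
\]
\end{theorem}

\begin{proof}
For the upper bound, apply Corollary~\ref{cor:upper} with $d=n$. Then $k<s+1\le n$ and $P\le5bn^4$. The backlog is at most $nB\le15bn^6(2n)^{s+2}\le b(2n)^{s+8}$.

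For the lower bound, let $K=k=\lfloor s\rfloor-2$ and $m=\lfloor n/(7s)\rfloor$. Then $m\ge2$, $m\ge n/(14s)$ and $7mk\le n$. Moreover,
\[
(2m)^km^{S(k,k)}\le n^{k(k+3)/2}\le n^{(k+2)^2/2}\le1/\eps .
\]
By Theorem~\ref{thm:lower}, the backlog in $G_{m,k}$ exceeds $m^{k-1}/4\ge m^{s-4}/4$.

In the asymptotic range we have $s\to\infty$ and $s=n^{o(1)}$. So the logarithms of both bounds are $(1+o(1))s\ln n$, and $s\ln n=\sqrt{2\ln n\ln(1/\eps)}$.
\end{proof}

The optimal backlog cannot decrease when $\eps$ decreases. Applying the theorem with constant values of $s$ therefore shows, for $2\le b\le n^{O(1)}$, that $Q^*\le n^{O(1)}$ if and only if $\eps\ge n^{-O(1)}$.

\begin{theorem}
\label{thm:tradeoff}
Let $h\ge1$ and $2\le b\le n^{O(1)}$. Let $x\ge y$ be functions of $n$ with $y\to\infty$ and $x=n^{o(1)}$. For each fixed $\delta>0$ and all sufficiently large $n$, the following hold.
\begin{enumerate}
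\item If $\log_n(1/\eps)\le(1-\delta)(xy-y^2/2)$, then \Cas\ with suitable parameters has backlog at most $n^x$ and delay at most $hn^y/\eps$, in all networks with at most $n$ nodes and for all oracles in $\hT_h$.
\item If $\log_n(1/\eps)\ge(1+\delta)(xy-y^2/2)$, then no protocol has both these guarantees, even if it is offline.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $xy-y^2/2\ge xy/2$, we have $S(K,k)=(1+o(1))(xy-y^2/2)$ whenever $K=(1+o(1))x$ and $k=(1+o(1))y$.

For the first part, take $d=n$. There is a constant $c$ such that, for $k\le n$, Theorem~\ref{thm:upper} bounds the backlog by $n^c(2n)^K$ and the delay by $hn^c(2n)^k/\eps$. Choose
\[
K=\Bigl\lfloor\frac{x-c}{\log_n(2n)}\Bigr\rfloor,\qquad k=\Bigl\lfloor\frac{y-c}{\log_n(2n)}\Bigr\rfloor .
\]
For large $n$ we have $1\le k\le K\le n$ and $(2n)^{S(K,k)}\ge1/\eps$. So the theorem applies and gives both guarantees.

For the second part, choose
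\[
m=\Bigl\lfloor\frac n{14x}\Bigr\rfloor=n^{1-o(1)},\qquad
K=\Bigl\lceil\frac x{\log_nm}\Bigr\rceil+2,\qquad k=\Bigl\lceil\frac y{\log_nm}\Bigr\rceil+2 .
\]
For large $n$ we have $k\le K\le2x$, and so $7mk\le n$. Also $(2m)^km^{S(K,k)}\le n^{k+S(K,k)}\le1/\eps$. By Theorem~\ref{thm:lower}, the backlog exceeds $mn^x/4>n^x$, or the delay is at least $(mn^y/2-2)h/(2\eps)>hn^y/\eps$.
\end{proof}

A delay of $hn^{O(1)}/\eps$ for all $\eps$ does force the backlog to grow as a power of $1/\eps$. To see this, fix $k$, let $m=\lfloor n/(7k)\rfloor\ge2$, and let $K$ be the largest integer with $(2m)^km^{kK}\le1/\eps$. When $\eps$ is small enough that $K\ge k$, Theorem~\ref{thm:lower} gives backlog greater than $\eps^{-1/k}/(8m^3)$ or delay at least $(m^{k-1}/2-2)h\lfloor1/\eps\rfloor$.

\subsection{Wireline networks}

In the wireline model~\cite{AAFKLL,BKRSW}, each directed link has its own queue and carries at most one packet in a round. No itinerary repeats a link. In any interval $\tau$, at most $(1-\eps)|\tau|+b$ packets that need a given link are injected. As before, protocols need not be greedy.

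\begin{theorem}
\label{thm:wire}
Theorems~\ref{thm:upper}, \ref{thm:law} and~\ref{thm:tradeoff} hold for wireline networks with at most $n$ links, with $h=1$ and with the constant $14$ in Theorem~\ref{thm:law} replaced by~$70$.
\end{theorem}

\begin{proof}
Section~\ref{sec:upper} uses only three facts. There are at most $n$ queues, each able to forward one selected packet in a step. Each packet passes through at most $d$ queues, all distinct. Finally, condition~\eqref{eq:adm} holds for each queue. All three are true when links play the role of nodes, as in the equivalent networks of~\cite{CCK}. This gives the upper bounds.

For the lower bounds, replace each node $v$ of $G_{m,k}$ by a link $(v^-,v^+)$, and each edge $uv$ by the links $(u^+,v^-)$ and $(v^+,u^-)$. Degrees in $G_{m,k}$ are at most four, so there are at most $35mk$ links. An itinerary $v_0,\ldots,v_\ell$ becomes the path $v_0^-,v_0^+,v_1^-,\ldots,v_\ell^-$. The pattern of Theorem~\ref{thm:lower} remains admissible, because its proof bounds the total number of injections.

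Given a wireline execution, regard a packet as forwarded by $v$ when it crosses $(v^-,v^+)$. This is an execution in $G_{m,k}$ with the periodic oracle for $h=1$, and its backlog and delay are no larger. So Theorem~\ref{thm:lower} applies. In the proofs of Theorems~\ref{thm:law} and~\ref{thm:tradeoff}, it remains to take $m=\lfloor n/(35s)\rfloor$ and $m=\lfloor n/(70x)\rfloor$, respectively.
\end{proof}

\section{Results for unknown adversaries}
\label{sec:unknown}

Universal stability asks for one protocol that works for all $b$ and all $r\le1/h$. We obtain one for radio networks by a doubling argument. To cover $\eps=0$ we include Nearest-To-Source (NTS), which at the beginning of each step selects a packet that has made the fewest hops. The next lemma is Gamarnik's result~\cite{Gam}, restated for steps. We include the short proof.

\begin{lemma}
\label{lem:nts}
For $\eps\ge0$, the queues of NTS are bounded by a function of $n$ and $b$.
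\end{lemma}

\begin{proof}
Let $N_0=0$ and $N_i=n(N_{i-1}+b+1)$. We show by induction that, at the beginning of any step $t$, at most $N_i$ packets in the network have made fewer than $i$ hops. Fix a node $v$, and call a packet \emph{early} if one of its first $i$ hops starts at $v$. Let $t_0\le t$ be the last step at whose beginning $v$ holds no early packet. The early packets that are then on their way to $v$ have made fewer than $i-1$ hops, so there are at most $N_{i-1}$ of them. At most $t-t_0+b$ more are injected before step $t$. Node $v$ forwards an early packet in every step strictly between $t_0$ and $t$. So it holds at most $N_{i-1}+b+1$ early packets when step $t$ begins. Summing over $v$ completes the induction. Finally, take $i=n$, and note that at most $n(b+1)$ packets are injected within a step.
\end{proof}

The protocol works in \emph{epochs} $\nu=1,2,\ldots$. Epoch $\nu$ consists of $\nu^2+1$ \emph{stages}, which run the following candidates in a fixed order. One candidate is NTS. The others are \Cas\ with $d=n$, $K=k=\kappa$, slack $(2n)^{-\kappa(\kappa+1)/2}$ and burstiness $2^i$, for $1\le\kappa,i\le\nu$.

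A candidate counts steps from the beginning of its stage, and it handles only the packets injected during that stage. Packets of earlier stages are \emph{old}. When the candidate selects nothing at a node, the node selects an old packet if it has one.

There is a \emph{checkpoint} every $n$ steps. A node that holds more than $2^\nu$ packets of the current stage at a checkpoint raises an alarm. Until the next checkpoint, each node that has raised or heard the alarm sends a one-bit control message in every round in which it may transmit. The alarm advances at least one hop in each step, so all nodes know of it by the next checkpoint. The next stage begins there.

\begin{theorem}
\label{thm:universal}
This deterministic distributed protocol, which knows only $n$ and $h$ and uses one-bit control messages, is universally stable with either hearing control. If $\eps>0$, it delivers every packet and has backlog $O(nB\log^3B)$, where $B$ is the bound of Corollary~\ref{cor:upper} for $d=n$. In particular, its backlog is $(Q^*)^{1+o(1)}$ when $2\le b\le n^{O(1)}$ and $n^{\omega(1)}\le1/\eps\le2^{n^{o(1)}}$.
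\end{theorem}

\begin{proof}
Consider a stage of epoch $\nu$. At its beginning, and at each checkpoint inside it where no alarm is raised, at most $n2^\nu$ of its packets are in the network. Every moment of the stage is at most $2n$ steps after such a time. So the network never contains more than $n(2^\nu+2n+b)$ packets of this stage.

Old packets never delay those of the current stage. Hence each candidate behaves as if it were started in an empty network. By Lemma~\ref{lem:nts}, the NTS stage of a sufficiently late epoch never ends, if it is reached. So there are finitely many stages, and the backlog is finite for all $\eps\ge0$.

Let $\eps>0$. Consider the candidate in which $\kappa$ is the value $k$ of Corollary~\ref{cor:upper} and $i=\max\{1,\lceil\log_2b\rceil\}$. Its slack is at most $\eps$ and its burstiness is between $b$ and $2b$. The actual traffic is therefore admissible for it, and its queues are at most $2B$ by Theorem~\ref{thm:upper}. This candidate occurs in epoch $\nu^*=\lceil\log_2(2B)\rceil$, because $B\ge2^k$ and $B\ge b$. There it raises no alarm. So there are at most $\nu^*((\nu^*)^2+1)$ stages, and each contributes $O(nB)$ packets. The last claim of the theorem follows from the proof of Theorem~\ref{thm:law}.

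It remains to show delivery. Suppose that a packet stays at a node $v$ forever. From some time on it can be selected: it is old, or the last stage runs NTS, or its hop has been released. Then $v$ forwards some packet in every later step. For $\eps>0$ this contradicts~\eqref{eq:adm}.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We have determined the first-order exponent of the buffer space needed close to the critical rate, and of its trade-off with delay. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||l|l|}
\hline
Requirement & Threshold slack & Range \\ \hline\hline
polynomial backlog & $\eps\ge n^{-O(1)}$ & all $0<\eps<1$ \\ \hline
backlog $n^x$ & $\eps=n^{-(1+o(1))x^2/2}$ & $\omega(1)\le x\le n^{o(1)}$ \\ \hline
backlog $n^x$ and delay $hn^y/\eps$ & $\eps=n^{-(1+o(1))(xy-y^2/2)}$ & $\omega(1)\le y\le x\le n^{o(1)}$ \\ \hline
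\end{tabular}
\caption{The slack that is necessary and sufficient in the worst case, for $2\le b\le n^{O(1)}$, in radio networks with $n$ nodes and in wireline networks with $n$ links.}
\label{tab:summary}
\end{table}

Three questions remain open. When $1/\eps\ge2^{n^{\Omega(1)}}$, our bounds no longer agree to first order in the exponent. We do not know whether a greedy protocol, or one without a common numbering of rounds, can attain the optimal exponent. Finally, our bounds concern the worst network of a given size, and it would be useful to know which properties of a particular network determine its optimal backlog.

\appendix

\section{Implemented periodic oracles}
\label{app:oracles}

Theorem~\ref{thm:lower} holds for every periodic oracle. Here are three concrete ones. The first two appear in~\cite{CCK}.

\paragraph{Work-conserving.}
In a network without interference, every node may transmit in every round. This is the periodic oracle with $h=1$.

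\paragraph{Round-robin.}
Giving all nodes distinct offsets, with $h=n$, yields a periodic oracle under which at most one node transmits in a round. It causes no collisions in any radio network.

\paragraph{Coloring.}
In a graph of maximum degree four, each node has at most $16$ other nodes within distance two. For $h\ge17$, offsets can therefore be chosen greedily so that nodes within distance two have different offsets. When a node $u$ transmits, each neighbor $v$ of $u$ is silent, and so is every other neighbor of $v$. Hence $v$ hears $u$. Thus, for all $h\ge17$, our lower bounds hold under the radio collision rule itself. For smaller $h$ they hold for oracles as abstractly defined in Section~\ref{sec:prelim}.

\end{document}
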